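\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Sharing One Rule Across Many Contents Costs a Worst-Case Latency Factor of $(\frac12+o(1))\ln(M/B)$ in Wireless Edge Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiong, Wang, Li and Singh model a wireless edge with $M$ contents and $B$ cache slots as a restless bandit. They learn a Whittle index policy separately for each content, and use linear function approximation to shrink what is stored per content. We ask how far this reduction can go. Its end point is a \emph{shared} policy, which always gives equal cache shares to contents with equally many waiting requests. We consider uncapped queues, allow time-sharing of the cache, and let $M$ and $B$ grow at a fixed ratio. We prove that the worst-case ratio between the latency of the best shared policy and the optimal latency is $\frac12\ln(M/B)+O(\ln\ln(M/B))$. The lower bound covers policies that know all parameters and vary arbitrarily in time, on instances with widely spread delivery rates. For equal delivery rates it covers policies that settle to a fixed rule. If longer queues must get at least as much service, as under a threshold policy, the ratio rises to $\Theta(\sqrt{M/B})$. One fixed bit of information per content lowers it to at most $3$.
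\end{abstract}

\begin{IEEEkeywords}
Wireless Edge Caching, Restless Bandits, Parameter Sharing, Blind Scheduling, Lower Bounds
\end{IEEEkeywords}

\section{Introduction}

A wireless edge cache holds a small part of a large catalogue, and requests for the remaining contents have to wait. Which contents should be kept waiting depends on their request rates and channel qualities, which are rarely known. Learning them has a cost that grows with the catalogue, since a separate record must be kept and trained for every content.

Xiong, Wang, Li and Singh \cite{xiong} formulate this problem as a restless multi-armed bandit with $M$ request queues, of which $B$ can be served at a time. Their \texttt{Q$^+$-Whittle} algorithm uses the threshold structure of the single-content problem to learn Whittle indices from one Q-table per content. Their \texttt{Q$^+$-Whittle-LFA} algorithm replaces each table by a weight vector of small dimension. The natural next step is to let all contents share the learned parameters, so that nothing is stored about a content except its queue length. In this paper we determine \emph{how much latency that step must cost in the worst case.}

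\subsection{A Lower Bound for Shared Policies}

We call a policy \emph{shared} if, at every moment, contents with equal queue lengths receive equal cache shares. An index policy with one common index table and evenly split ties is shared, however the table is learned. We show that on suitable catalogues every shared policy has latency at least $(\frac12-o(1))\ln(M/B)$ times the optimum (Theorem~\ref{thm:shared}).

The proof has two parts. First, when the loads follow a capped exponential distribution, no fixed rule can single out the heavily loaded contents without building long queues. Second, a rule that varies in time is nearly constant on most time scales. We therefore place a copy of the hard instance on each of many time scales, and most copies see an almost fixed rule.

\subsection{Matching Policies and the Value of One Bit}

We construct a shared rule that attains the lower bound, including the constant $\frac12$. Hence no per-content learning algorithm can improve on the best shared policy by more than $(\frac12+o(1))\ln(M/B)$. The rule is not monotone in the queue length, and this cannot be avoided: for shared policies that retain the threshold structure, the worst-case ratio is $\Theta(\sqrt{M/B})$ (Theorem~\ref{thm:monotone}). Finally, one fixed bit per content is enough for a ratio of $3$, whatever the value of $M/B$ (Theorem~\ref{thm:bit}).

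All results concern uncapped queues with time-sharing, in the limit where a finite catalogue is replicated at a fixed ratio $M/B$. The lower bounds for arbitrary time-varying policies use delivery rates spread over a range that we do not bound. For equal delivery rates we prove them only for policies that settle to a fixed rule. The policies in the upper bounds are tuned to the catalogue as a whole, through one scalar and a warm-up schedule.

\section{Related Work}

We are not aware of an earlier bound on the cost of sharing one rule among the contents in this model. The closest work lies in two areas.

\textbf{Restless Multi-Armed Bandits.} The relaxation and the index policy are due to Whittle \cite{whittle}. Indices for birth-and-death arms were derived in \cite{larranaga}, and asymptotic optimality holds under a global attractor condition \cite{weber,verloop}. Hong et al.\ \cite{hong} dispense with that condition by using a different policy, and Zhang, Hong and Wang \cite{zhang} obtain an $O(1/\sqrt M)$ gap when all arms may differ. For heterogeneous arms, these policies need a single-arm solution for each arm or type. Our bounds measure what is lost without one, and the loss does not vanish as $M$ grows.

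\textbf{Scheduling with Limited Information.} On a single server, not knowing the job sizes costs a factor logarithmic in the number of jobs \cite{motwani,becchetti}. The corresponding factor in a GI/GI/1 queue is at most logarithmic in $1/(1-\text{load})$ \cite{bansal}. Those policies may remember the service given to each job, and the benchmark knows the realized sizes, whereas ours knows only rates. Gamarnik, Tsitsiklis and Zubeldia \cite{gamarnik} prove a delay lower bound for symmetric load balancers with limited memory and messaging. Serving a content in proportion to its waiting requests was analyzed for broadcast scheduling, under speed augmentation, by Edmonds and Pruhs \cite{edmonds}. The rule in Section~\ref{sec:mono} is a variant of theirs. We borrow two further ideas. Proposition~\ref{prop:moment} is modeled on Robbins' posterior mean formula for Poisson mixtures \cite{robbins}, and Proposition~\ref{prop:scales} uses the energy increment argument of regularity lemmas \cite{tao}.

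\section{System Model and Problem Formulation}\label{sec:model}

In this section we describe the model and the policy classes, and relate the hard cache constraint to its average version. All proofs are in the appendices.

\subsection{System Model}

\textbf{Contents.} Fix a rational $\beta\in(0,1)$. A \emph{catalogue} is a list of $M_0$ pairs of positive rates $(\lambda_m,\nu_m)$, with $\beta M_0$ an integer. The $n$-th system consists of $n$ copies of the catalogue, so it has $M=nM_0$ contents, and its cache size is $B=\beta M$. The \emph{load} of content $m$ is $\rho_m=\lambda_m/\nu_m$. We write $\av{\cdot}$ for the average over contents.

\textbf{States and Actions.} Content $m$ has $S_{m,t}\in\{0,1,\ldots\}$ waiting requests, with $S_{m,0}=0$. A policy chooses non-anticipating cache shares $A_{m,t}\in[0,1]$ such that
\begin{equation}\label{eq:hard}
\sum\nolimits_m A_{m,t}\le B\quad\text{for all }t.
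\end{equation}
Fractional shares represent fast time-sharing between cache configurations.

\textbf{Transition Kernel.} Queue $m$ increases by one at rate $\lambda_m$ and decreases by one at rate $\nu_mS_{m,t}A_{m,t}$. This is the multicast model of \cite{xiong}, with time-sharing added and with its arbitrarily large cap $S_{max}$ removed.

\textbf{Cost.} By Little's law, the average latency of a policy $\pi$ is proportional to
\[
C_\pi=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\E\av{S_{m,t}}\,dt .
\]
Let $C_n^*$ be the infimum of $C_\pi$ in the $n$-th system.

\subsection{Policy Classes and Problem Formulation}

A \emph{rule} is a function $a:\{0,1,\ldots\}\to[0,1]$ with $a(0)=0$.

\begin{definition}
A policy is \emph{shared} if $A_{m,t}=a_t(S_{m,t})$ for all $m$ and $t$. The rule $a_t$ may depend on all parameters and on the whole history. A shared policy is \emph{monotone} if every $a_t$ is non-decreasing. A \emph{one-bit} policy divides the contents into two fixed groups and uses one rule $a_t$ in each group.
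\end{definition}

\begin{definition}
A sequence of shared policies, one for each $n$, \emph{settles} if there is a rule $a$ such that, for every $s$,
\[
\lim_{n\to\infty}\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\E|a_t(s)-a(s)|\,dt=0 .
\]
\end{definition}

Let $C_n^{\rm sh}$ be the infimum of the cost over shared policies. Our goal is to determine
\[
\Gamma_{\rm sh}(\beta)=\sup_{\text{catalogues}}\ \limsup_{n\to\infty}\ C_n^{\rm sh}/C_n^* .
\]
We define $\Gamma_{\rm mon}$ and $\Gamma_{\rm bit}$ in the same way for monotone and one-bit policies. Note that a policy which distinguishes equal queues by their labels, waiting times or caching history is not shared.

\subsection{Lagrangian Relaxation}

The first lemma is Whittle's bound in a form suited to this model. Let $\ell(x)=\min(x,\sqrt{2x})$.

\begin{lemma}\label{lem:dual}
Every policy satisfies
\begin{equation}\label{eq:work}
\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\E\Big\langle\frac{\rho_m}{S_{m,t}+1}\Big\rangle dt\le\beta .
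\end{equation}
Moreover, for all $n$ and all $W\ge0$,
\begin{equation}\label{eq:dual}
C_n^*\ge\av{\rho},\qquad C_n^*\ge\av{\ell(W\rho)}-W\beta .
\end{equation}
\end{lemma}

Next consider one content of load $\rho$ that follows a fixed rule $a$. Its \emph{balance equations} are
\begin{equation}\label{eq:balance}
\rho\,x(s-1)=s\,a(s)\,x(s),\qquad s\ge1 .
\end{equation}
Call $a$ \emph{regular} if $\liminf_{s\to\infty}a(s)>0$. The queue is then ergodic, and its stationary law $x$ solves \eqref{eq:balance} and has finite moments. Its mean length and its cache occupancy are
\begin{equation}\label{eq:cp}
c=\E_x S,\qquad p=\E_x a(S)=\rho\,\E_x\frac1{S+1}.
\end{equation}
Thus letting requests wait reduces the occupancy from $\rho$ by $\rho\,\E_x[S/(S+1)]$. The next lemma turns fixed rules into a feasible policy without using labels or assuming a global attractor.

\begin{lemma}\label{lem:impl}
Divide the contents into finitely many classes whose fractions converge as $n\to\infty$. Let the contents of a class have the same rates and the same regular rule $a_m$. If the limiting average occupancy satisfies $\av p<\beta$, then for every $\epsilon>0$ there is a periodic function $\gamma(t)\in[\beta,1]$ such that the policy
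\begin{equation}\label{eq:impl}
A_{m,t}=a_m(S_{m,t})\min\Big\{\gamma(t),\frac{B}{\sum_{k}a_{k}(S_{k,t})}\Big\}
\end{equation}
has cost at most $\av c+\epsilon$ for all large $n$.
\end{lemma}

Policy \eqref{eq:impl} satisfies \eqref{eq:hard}. It multiplies all rules by one common factor, so it is shared, monotone or one-bit whenever the rules are. All our upper bounds use it as follows.

\begin{lemma}\label{lem:tune}
Consider a path, indexed by $[0,\infty)$, of rule assignments as in Lemma~\ref{lem:impl}. Suppose that it starts with the rule $\one_{\{s\ge1\}}$ for all contents, that $\av c$ and $\av p$ are continuous along it, and that $\av p\to0$. Let $\kappa\ge1$, and suppose that $\av c\le\kappa\inf_nC_n^*$ at every point where $\av p=\beta$. Then the policies \eqref{eq:impl} achieve a limiting ratio of at most $\kappa+\epsilon$, for every $\epsilon>0$.
\end{lemma}

At any point where $\av p=\beta$, \eqref{eq:dual} and \eqref{eq:cp} give
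\begin{equation}\label{eq:small}
\beta\le\av\rho\le C_n^* .
\end{equation}

\section{The Price of a Shared Rule}\label{sec:shared}

We now state the main result and describe the ingredients of its proof.

\begin{theorem}\label{thm:shared}
Let $\beta\le1/61$. Let $z$ solve $ze^z=1/\beta$, and let $T$ be the least positive integer with $e^{T-5}\ge T^4/\beta$. Then
\[
\frac z2-1\ \le\ \Gamma_{\rm sh}(\beta)\ \le\ \frac T2+11 .
\]
In particular, as $\beta\to0$,
\[
\Gamma_{\rm sh}(\beta)=\tfrac12\ln(1/\beta)+O(\ln\ln(1/\beta)).
\]
There is also a catalogue with all $\nu_m=1$ on which every settling sequence of shared policies has a limiting ratio of at least $z/2-1$.
\end{theorem}

\subsection{Lower Bound for a Fixed Rule}

Let $\cA$ be either the set of all rules or the set of non-decreasing rules.

\begin{definition}
A finite list of loads $(\rho_i)$ has \emph{efficiency at most $\sigma$} for $\cA$ if
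\begin{equation}\label{eq:eff}
\Big\langle\rho_i\,\E_{x_i}\frac S{S+1}\Big\rangle\le\sigma\av{\E_{x_i}S}
\end{equation}
whenever the $x_i$ are probability vectors that solve \eqref{eq:balance} for the loads $\rho_i$ and one common rule $a\in\cA$.
\end{definition}

In words, each waiting request frees at most $\sigma$ cache slots on average.

\begin{proposition}\label{prop:moment}
If $\av{\rho^{k+1}}\le\sigma(k+1)\av{\rho^k}$ for all $k\ge1$, then the loads have efficiency at most $\sigma$ for the set of all rules.
\end{proposition}

The exponential law with mean $\sigma$ satisfies these moment conditions, and it still does when capped at $z\sigma$. A policy that knows which contents have load $z\sigma$ can keep one request waiting at each of them, and so free about $z\sigma/2$ slots per request. This is the source of the ratio $z/2$. These contents form a fraction $e^{-z}$ of the catalogue. Their backlog dominates the optimal cost as long as $e^{-z}\gg\beta$, which permits $z\approx\ln(1/\beta)$.

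\subsection{Lower Bound for Time-Varying Rules}

A time-varying rule might sort the contents by repeated tests, using the queue lengths as memory. The next result shows that it cannot do so on many time scales at once.

\begin{proposition}\label{prop:scales}
Let the loads $(\rho_i)$ have efficiency at most $\sigma$ for $\cA$, and consider shared policies with $a_t\in\cA$ for all $t$.

(a) For every $\epsilon>0$ there are integers $J$ and $L$ with the following property. Let the catalogue contain a content of load $\rho_i$ and delivery rate $L^{2j+1}$ for each $i$ and each $0\le j<J$. Then for every $n$, every such policy has cost at least $(\av\rho-\beta)/\sigma-\epsilon$.

(b) For the catalogue with loads $(\rho_i)$ and all $\nu_i=1$, every settling sequence of such policies has limiting cost at least $(\av\rho-\beta)/\sigma$.
\end{proposition}

\subsection{A Matching Shared Rule}

Let $T$ be as in Theorem~\ref{thm:shared} and let $\delta=\beta/T$. For $W\ge0$, set $h_0=0$, $h_1=W$ and, for $s\ge1$,
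\begin{align}
h_{s+1}&=h_s\Big(1+W\frac{\min(s,T)}{s+1}\Big),\nonumber\\
a_W(s)&=\frac{1+\delta h_{s-1}}{1+\delta h_s}.\label{eq:rule}
\end{align}
The upper bound uses $a_W$, with $W$ chosen so that the cache is just full on average.

\begin{remark}
Under $a_W$ the stationary law is a mixture of two components. In the first the content is always served. In the second it is held back with a long queue. For large $W$, the weight moves from the first to the second when $W\rho$ is close to $T$. The rule thus uses a queue of length about $T$ to record that a content has a high load.
\end{remark}

\section{Threshold Structure and One Bit per Content}\label{sec:mono}

The indices learned in \cite{xiong} are meant to increase with the queue length. If such an index table is shared and ties are split evenly, the resulting policy is monotone. This restriction makes the price of sharing exponentially larger.

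\begin{theorem}\label{thm:monotone}
For $\beta\le1/4$,
\[
\frac1{18\sqrt\beta}\ \le\ \Gamma_{\rm mon}(\beta)\ \le\ 7+\sqrt{6/\beta}.
\]
For settling sequences of monotone policies, the lower bound also holds on a catalogue with all $\nu_m=1$.
\end{theorem}

The upper bound uses the proportional rule
\begin{equation}\label{eq:prop}
b_W(s)=\frac{s}{s+W},\qquad s\ge1 .
\end{equation}
Its weakness is that it also delays contents of small load, for which waiting frees almost no cache space. One bit is enough to exempt them.

\begin{theorem}\label{thm:bit}
For every $\beta$, we have $\Gamma_{\rm bit}(\beta)\le3$.
\end{theorem}

\begin{remark}
The bit records whether the load of the content exceeds one common cutoff. It is given to the policy, and we make no claim about the time needed to learn it.
\end{remark}

\section{Conclusion}

We studied how little an edge cache can know about each content, in the many-content limit of the model of \cite{xiong} with uncapped queues and time-sharing. The worst-case latency ratio is $\Theta(\sqrt{M/B})$ for monotone shared policies, $(\frac12+o(1))\ln(M/B)$ for all shared policies, and at most $3$ with one bit per content. Because of the constants, these bounds separate the classes only when $M/B$ is large. We do not know whether a shared policy that never settles can beat the logarithmic bound when all delivery rates are equal.

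\appendices

\section{Proof of the Lemmas in Section~\ref{sec:model}}

\subsection{Proof of Lemma~\ref{lem:dual}}
\begin{proof}
Each queue is bounded by its Poisson arrival count, so Dynkin's formula applies to the functions below. Since $A\le1$, we have $\frac d{dt}\E S_t\ge\lambda-\nu\E S_t$. Hence $\E S_t\ge\rho(1-e^{-\nu t})$ and $C_n^*\ge\av\rho$.

The harmonic number $H(S_t)$ has drift $\lambda/(S_t+1)-\nu A_t\one_{\{S_t\ge1\}}$, and $\E H(S_\tau)\le1+\ln(1+\lambda\tau)$. Therefore
\[
\int_0^\tau\E\frac{\rho}{S_t+1}\,dt\le\int_0^\tau\E A_t\,dt+o(\tau).
\]
Averaging over contents and using \eqref{eq:hard} gives \eqref{eq:work}.

Finally, $s+x/(s+1)\ge\ell(x)$ for all integers $s\ge0$. This is clear for $s=0$. For $s\ge1$ the left side is at least $(s+1)/2+x/(s+1)\ge\sqrt{2x}$. Taking $x=W\rho_m$ and using \eqref{eq:work} completes the proof of \eqref{eq:dual}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:impl}}
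\begin{proof}
The minimum in \eqref{eq:impl} is at least $\beta$, because $\sum_ka_k\le M$. By the monotone coupling of birth-and-death processes, $S_{m,t}$ is stochastically dominated by the stationary queue under the rule $\beta a_m$. Hence $\E S_{m,t}^2\le K_0$, where $K_0$ does not depend on $m$, $t$, $n$ or $\gamma(\cdot)$.

For a constant $\gamma\in[\beta,1]$, the stationary law under $\gamma a_m$ is $x_m^\gamma(s)\propto\gamma^{-s}x_m^1(s)$. It is continuous in $\gamma$ in total variation and stochastically decreasing in $\gamma$. By \eqref{eq:cp}, its occupancy is at most that of $x_m^1$. Fix $\eta>0$ with $\av p+5\eta<\beta$. Choose $\beta=\gamma_0<\dots<\gamma_R=1$ so that, in every class, consecutive laws are within total variation distance $\eta$. A period consists of phases $0,\dots,R$, with $\gamma(t)=\gamma_r$ in phase $r$.

With probability at least $1-\eta$, a given period starts in a state with $\av S\le\sqrt{K_0}/\eta$. Condition on such a state. Consider the \emph{free system} started there, in which content $m$ receives the share $\gamma(t)a_m(S_{m,t})$. Its queues are independent. Let $d(t)$ be the average over $m$ of the total variation distance between the law of queue $m$ and $x_m^{\gamma(t)}$.

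Within a phase, $d$ does not increase. At a change of phase it increases by at most $\eta$. At the start of each phase, $\E\av S$ is bounded in terms of the earlier phase lengths, uniformly in $n$ and in the initial state. By Markov's inequality and ergodicity, we can therefore choose the phase lengths one after another so that $d\le\eta$ at the end of each phase. Then $d\le2\eta$ throughout phases $1,\dots,R$. We lengthen the last phase until it fills at least a fraction $1-\eta$ of the period.

In phase $0$ the free system satisfies \eqref{eq:hard} surely. In the later phases its expected total share is at most $(\beta-2\eta)M$ for large $n$. The mean jump rate per content is bounded over the period. So we can divide the phases into finitely many cells, independently of $n$, such that the expected number of queues that jump in a cell is at most $\eta M/2$. Apply Hoeffding's inequality to the total share at the start of each cell, and to the number of queues that jump in it. It follows that the free system satisfies \eqref{eq:hard} throughout the period with probability $1-o(1)$, uniformly in the initial state. Until it violates \eqref{eq:hard}, it can be coupled to coincide with the real system.

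Consequently, at all times in the last phase and for every $K$, the real system has
\[
\E\av{\min(S,K)}\le\av c+3\eta K+o(1).
\]
Since $\E S\le\E\min(S,K)+K_0/K$, the cost is at most
\[
\av c+K_0/K+3\eta K+\eta\sqrt{K_0}+o(1).
\]
Choose first $K$ large and then $\eta$ small.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tune}}
\begin{proof}
At the start of the path the queues are Poisson and $\av c=\av\rho\le C_n^*$. If $\av p<\beta$ there, apply Lemma~\ref{lem:impl} at the start. Otherwise there is a last point with $\av p=\beta$. Apply Lemma~\ref{lem:impl} just beyond it and use the continuity of $\av c$. Small additive errors give small errors in the ratio because $C_n^*\ge\av\rho>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:shared}}

\subsection{Proof of Proposition~\ref{prop:moment}}
\begin{proof}
Let the probability vectors $x_i$ solve \eqref{eq:balance}. If $a(s)=0$, then \eqref{eq:balance} forces $x_i$ to vanish below $s$. So $a$ has a largest zero $s_0\ge0$, and
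\[
x_i(k)=\frac{w_k\rho_i^k}{Z(\rho_i)},\qquad Z(\rho)=\sum_{k}w_k\rho^k .
\]
Here $w_k=0$ for $k<s_0$, and $w_k=\prod_{s_0<s\le k}(sa(s))^{-1}$ otherwise. The coefficients $w_k$ do not depend on $i$, and $1/Z$ is non-increasing. Chebyshev's sum inequality with weights $\rho_i^k$ gives, for $k\ge1$,
\[
\av{\rho_ix_i(k)}\le\frac{\av{\rho^{k+1}}}{\av{\rho^k}}\av{x_i(k)}\le\sigma(k+1)\av{x_i(k)}.
\]
Multiplying by $k/(k+1)$ and summing over $k$ gives \eqref{eq:eff}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scales}}
\begin{proof}
For a rule $a$ and probability vectors $x=(x_i)$, define
\begin{align*}
\Phi(x)&=\Big\langle\sum\nolimits_s\Big(\sigma s+\frac{\rho_i}{s+1}\Big)x_i(s)\Big\rangle,\\
e_i(s)&=|\rho_ix_i(s-1)-s\,a(s)\,x_i(s)| .
\end{align*}
Inequality \eqref{eq:eff} says that $\Phi(x)\ge\av\rho$ if $a\in\cA$ and all $e_i(s)$ vanish.

\emph{Step 1: approximate balance suffices.} Fix $\epsilon'\in(0,\av\rho)$. We claim that there are $K$ and $\eta>0$ such that, for all $a\in\cA$ and all $x$,
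\begin{equation}\label{eq:robust}
\sum_i\sum_{s=1}^Ke_i(s)\le\eta\ \Longrightarrow\ \Phi(x)\ge\av\rho-\epsilon'.
\end{equation}
If not, take counterexamples with $K\to\infty$ and $\eta\to0$. Their values of $\Phi$ are bounded, so the $x_i$ have bounded means and are tight. A subsequence converges pointwise to a rule in $\cA$ and to probability vectors that solve \eqref{eq:balance}. By Fatou's lemma the limit has $\Phi\le\av\rho-\epsilon'$, which is a contradiction.

\emph{Step 2: the rule varies little on most scales.} Let $\tau$ be a positive integer. For $0\le j\le J$, divide $[0,\tau]$ into \emph{$j$-windows} of length $L^{-2j}$. Let $a_t^j$ be the average of the rule over the $j$-window containing $t$. Then $a^j_t\in\cA$, since $\cA$ is convex and closed. The partitions are nested, so on each sample path the functions $t\mapsto a_t^{j+1}(s)-a_t^j(s)$ are orthogonal with respect to $dt/\tau$. Their squared norms sum to at most $1$. By the Cauchy--Schwarz inequality,
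\begin{equation}\label{eq:energy}
\frac1J\sum_{j<J}\frac1\tau\int_0^\tau|a_t^{j+1}(s)-a_t^j(s)|\,dt\le\frac1{\sqrt J}.
\end{equation}

\emph{Step 3: balance within a window.} Fix a copy of the catalogue, an index $j<J$ and a $j$-window $I$. Write $[\,\cdot\,]_I$ for the time average over $I$. Let $S_t$ be the queue with load $\rho_i$ and delivery rate $\nu=L^{2j+1}$, and set $x_i(s)=[\one_{\{S_t=s\}}]_I$. Note that $\nu|I|=L$.

The numbers of jumps $s-1\to s$ and $s\to s-1$ during $I$ differ by at most one. Their compensators are $L\rho_ix_i(s-1)$ and $Ls[a_t(s)\one_{\{S_t=s\}}]_I$. The two compensated counts have variances at most $L\rho_i$ and $Ls$. Hence
\begin{multline*}
\E\big|\rho_ix_i(s-1)-s[a_t(s)\one_{\{S_t=s\}}]_I\big|\\
\le\big(1+\sqrt{L\rho_i}+\sqrt{Ls}\big)/L .
\end{multline*}

Now replace $a_t(s)$ by $a_t^{j+1}(s)$ inside the time average. This changes nothing on a $(j+1)$-window on which $\one_{\{S_t=s\}}$ is constant. The indicator switches at rate at most $\nu(\rho_i+s+1)$, and such a window has length $1/(\nu L)$. So the time average changes by at most $(\rho_i+s+1)/L$ in expected absolute value. Next replace $a_t^{j+1}(s)$ by $a_t^j(s)$, which is constant on $I$. The balance errors of $x$ with respect to the rule $a^j$ on $I$ then satisfy
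\begin{multline*}
\E e_i(s)\le\frac{1+\sqrt{L\rho_i}+\sqrt{Ls}+s(\rho_i+s+1)}{L}\\
+s\,\E\big[|a_t^{j+1}(s)-a_t^j(s)|\big]_I .
\end{multline*}

\emph{Step 4: averaging.} Choose the copy, then $j$, and then $I$ uniformly at random. By Step 3 and \eqref{eq:energy}, the expectation of $\sum_i\sum_{s\le K}e_i(s)$ tends to zero as $J,L\to\infty$. The convergence is uniform in $n$, $\tau$ and the policy. Since $\Phi\ge0$, Markov's inequality and \eqref{eq:robust} give $\E\Phi\ge\av\rho-2\epsilon'$ for large $J$ and $L$. On the other hand,
\[
\E\Phi=\frac1\tau\int_0^\tau\E\Big\langle\sigma S_{m,t}+\frac{\rho_m}{S_{m,t}+1}\Big\rangle dt .
\]
Letting $\tau\to\infty$ and using \eqref{eq:work}, we obtain $\sigma C_\pi+\beta\ge\av\rho-2\epsilon'$. This proves (a).

For (b), let $a$ be the limiting rule, which lies in $\cA$. In any one copy, set $x_i(s)=\frac1\tau\int_0^\tau\PP(S_{i,t}=s)\,dt$. Counting jumps as in Step 3 and taking expectations gives
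\[
e_i(s)\le\frac1\tau+\frac s\tau\int_0^\tau\E|a_t(s)-a(s)|\,dt .
\]
So \eqref{eq:robust} applies when $n$ and then $\tau$ are large, and we conclude as in Step 4.
\end{proof}

\subsection{The Benchmark Policy}

\begin{lemma}\label{lem:bench}
Suppose that a fraction $f$ of the contents has load $\hat\rho$ and that $\beta=\av\rho-f\hat\rho/2$. Then $\limsup_nC_n^*\le\av\rho+f$, whatever the delivery rates.
\end{lemma}
\begin{proof}
Give these contents the threshold rule $\one_{\{s\ge2\}}$. Their stationary law is Poisson conditioned on being positive, so $c=\hat\rho/(1-e^{-\hat\rho})\le1+\hat\rho$, and $p<\hat\rho/2$ by \eqref{eq:cp}. Give the other contents the rule $\one_{\{s\ge1\}}$, for which $c=\rho$ and $p<\rho$. Then $\av p<\beta$, and Lemma~\ref{lem:impl} applies.
\end{proof}

\subsection{Proof of the Lower Bound}
\begin{proof}
Since $\beta\le1/61$, we have $z\ge3$. Let $X$ be the minimum of $z$ and a unit exponential variable. Then $\E X^k=kI_k$, where $I_k=\int_0^zy^{k-1}e^{-y}dy$. Integration by parts gives $I_{k+1}<kI_k$, and so
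\begin{equation}\label{eq:X}
\E X^{k+1}<(k+1)\E X^k,\qquad k\ge1 .
\end{equation}
Round $X$ up to a fine grid in $(0,z]$ and perturb the probabilities slightly to make them rational. We obtain a finitely supported $Y$ with $\E Y\ge0.9$ and $f:=\PP(Y=z)\in[e^{-z},2e^{-z}]$, which satisfies \eqref{eq:X} for the finitely many $k<z$. For $k\ge z$, it satisfies \eqref{eq:X} because $Y\le z$.

Let $\sigma=\beta/(\E Y-fz/2)$. Take a list of loads with the distribution of $\sigma Y$ whose length is a multiple of the denominator of $\beta$. By Proposition~\ref{prop:moment} it has efficiency at most $\sigma$. By construction, $\av\rho-\beta=fz\sigma/2$. Since $fz/2\le ze^{-z}<0.15$, we also have $\av\rho\le2\beta\le2f/z$.

On the catalogue of Proposition~\ref{prop:scales}(a), every shared policy has cost at least $fz/2-\epsilon$. Lemma~\ref{lem:bench} with $\hat\rho=z\sigma$ gives $\limsup_nC_n^*\le f(1+2/z)$. Letting $\epsilon\to0$,
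\[
\Gamma_{\rm sh}(\beta)\ge\frac{z/2}{1+2/z}\ge\frac z2-1 .
\]
Proposition~\ref{prop:scales}(b) gives the statement for equal delivery rates in the same way. Finally, $z=\ln(1/\beta)-\ln z\ge\ln(1/\beta)-\ln\ln(1/\beta)$.
\end{proof}

\subsection{Proof of the Upper Bound}
\begin{proof}
The definition of $T$ gives $T\ge17$ and $T=\ln(1/\beta)+4\ln\ln(1/\beta)+O(1)$. Let $g_s=1+\delta h_s$, and let $N$ be Poisson with mean $\rho$. The rule \eqref{eq:rule} is regular, and its stationary law is
\[
x(s)\propto\PP(N=s)\,g_s .
\]
Since $h_s\le(1+W)^s$, both $c$ and $p$ are continuous in $W$. Since $g_s$ is a polynomial of degree $s$ in $W$, we have $x(s)/x(s+1)\to0$ for each $s$ as $W\to\infty$, and hence $p\to0$. By Lemma~\ref{lem:tune}, it suffices to prove $\av c\le(T/2+11)C_n^*$ when $\av p=\beta$.

For a content of load $\rho$, write $u=W\rho$. We have $g_1/g_0=1+\delta W$, and $g_{s+1}/g_s\le1+Ws/(s+1)$ for $s\ge1$. Summing the balance equations gives
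\begin{equation}\label{eq:A}
c=\rho\,\E_x\frac{g_{S+1}}{g_S}\le\rho+\delta u+(u-Wp),
\end{equation}
where we used $u-Wp=u\,\E_x[S/(S+1)]\ge0$. If $W\le T/4$, then $c\le\rho+2u\le(1+T/2)\rho$, and \eqref{eq:small} finishes the proof.

Assume from now on that $W>T/4$. Let
\[
F=\min(u,\sqrt{uT})=\tfrac T2\,\ell(2u/T).
\]
We will show that every content satisfies
\begin{equation}\label{eq:key}
c\le(1+12/T)(F-Wp)+4\rho+\beta .
\end{equation}
By \eqref{eq:dual} with multiplier $2W/T$, we have $\av{F-Wp}\le\frac T2C_n^*$. Averaging \eqref{eq:key} and using \eqref{eq:small} then gives the required bound.

\emph{Case 1: $u\le T$.} Here $F=u$ and $\delta u\le\beta$, so \eqref{eq:A} implies \eqref{eq:key}.

\emph{Case 2: $u>T$.} Here $F=\sqrt{uT}>T$. Let $G(\rho)=\E h_N$. The law $x$ is a mixture of the law of $N$, with weight $1/(1+\delta G)$, and the law $y(s)=\PP(N=s)h_s/G$ on $s\ge1$. We bound the two components separately.

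The second component satisfies
\begin{equation}\label{eq:y}
(s+1)y(s+1)=y(s)\Big(\rho+u\frac{\min(s,T)}{s+1}\Big),\quad s\ge1 .
\end{equation}
Let $c'=\E_yS$. Multiplying \eqref{eq:y} by $s+1$ and summing gives
\[
c'^2\le\E_yS^2\le1+\rho(c'+1)+F^2 .
\]
Hence $c'\le\rho+\sqrt{1+\rho+F^2}\le F+1+2\rho$. The first component has mean $\rho$, so
\begin{equation}\label{eq:c}
c\le F+1+2\rho\le(1+1/T)F+2\rho .
\end{equation}
Equation \eqref{eq:y} also gives
\[
\frac{u\,y(s)}{s+1}\le\frac{(s+1)y(s+1)}{\min(s,T)}\le\Big(2+\frac{s+1}T\Big)y(s+1).
\]
So the second component contributes at most $2+c'/T$ to $Wp=u\,\E_x[1/(S+1)]$.

Since $\rho\,\E[1/(N+1)]=\PP(N\ge1)$, the first component contributes at most
\begin{equation}\label{eq:first}
\frac{W\,\PP(N\ge1)}{\delta G(\rho)}=\frac{W}{\delta\,\E[h_N\mid N\ge1]} .
\end{equation}
The sequence $h_s$ is increasing, and the conditioned Poisson law increases with $\rho$ in likelihood ratio order. So \eqref{eq:first} is at most its value at $\rho_0=T/W$, where $\rho_0<\min(\rho,4)$. We have $h_T\ge W\prod_{s=1}^{T-1}\frac{Ws}{s+1}=W^T/T$ and $T!\le e^{1-T}T^{T+1/2}$. Therefore
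\[
G(\rho_0)\ge\frac{W^T}{T}\cdot\frac{e^{-4}\rho_0^T}{T!}\ge e^{T-5}T^{-3/2}\ge\frac{T^{5/2}}\beta .
\]
At $\rho_0$ we also have $W\PP(N\ge1)\le T$. Thus \eqref{eq:first} is at most $T^{-1/2}\le1$.

Adding the two contributions and using $F>T$,
\[
Wp\le3+(F+1+2\rho)/T\le5F/T+\rho .
\]
Hence $(1-5/T)F\le F-Wp+\rho$. Substituting in \eqref{eq:c},
\[
c\le\frac{T+1}{T-5}(F-Wp+\rho)+2\rho .
\]
This implies \eqref{eq:key}, because $(T+1)/(T-5)\le1+12/T\le2$.
\end{proof}

\section{Proof of the Theorems in Section~\ref{sec:mono}}

We first collect the properties of the proportional rule.

\begin{lemma}\label{lem:prop}
Under the rule $b_W$, let $u=W\rho$ and $v=Wp$. Then
\[
c=\rho+v,\qquad v\le\sqrt u,\qquad u-v\ge\frac{u^2}{2(1+u)} .
\]
Moreover, $c$ and $p$ are continuous in $W$, and $p\to0$ as $W\to\infty$.
\end{lemma}
\begin{proof}
The balance equations read
\[
(s+1)x(s+1)=x(s)\Big(\rho+\frac u{s+1}\Big).
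\]
Continuity follows from them by dominated convergence, and summing them gives $c=\rho+v$. For $W>0$ we have $b_W(s)\le s/W$, so
\[
p^2\le\E_x b_W(S)^2\le\E_x[S\,b_W(S)]/W=\rho/W .
\]
This gives $v\le\sqrt u$ and $p\to0$. Finally, $x(1)\ge ux(0)$ implies $1-x(0)\ge u/(1+u)$, and $u-v=u\,\E_x[S/(S+1)]\ge u(1-x(0))/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}
\begin{proof}
\emph{Upper bound.} Give all contents the rule $b_W$. By Lemma~\ref{lem:tune} we may assume $\av p=\beta$. If $u\le2$, Lemma~\ref{lem:prop} gives $\ell(u)-v\ge u^2/6\ge v^2/6$. If $u>2$, it gives $\ell(u)-v\ge(\sqrt2-1)v$. So \eqref{eq:dual} yields $\av{\min(v,v^2)}\le6C_n^*$. Separating the contents with $v\ge1$ and applying the Cauchy--Schwarz inequality to the rest,
\[
\av v\le6C_n^*+\sqrt{6C_n^*}.
\]
By \eqref{eq:small}, $\av c=\av\rho+\av v\le(7+\sqrt{6/\beta})C_n^*$.

\emph{Lower bound.} Let $r=\lfloor\beta^{-1/2}\rfloor\ge2$ and $f=r^{-2}$, and set $\sigma=\beta/(1-f+\frac1{2r})\le\beta$. Give load $r\sigma$ to a fraction $f$ of the contents, called heavy, and load $\sigma$ to the others, called light. Then $\av\rho-\beta=fr\sigma/2=\sigma/(2r)$.

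We claim that these loads have efficiency at most $2\sigma$ for non-decreasing rules. Let $x_1$ and $x_2$ solve \eqref{eq:balance} for the light and the heavy load, and let $c_1=\E_{x_1}S$. We first show that
\begin{equation}\label{eq:heavy}
\E_{x_2}[S/(S+1)]\le rc_1 .
\end{equation}
If $a(1)<\sigma$, then $x_1(0)\le x_1(1)$, so $c_1\ge1/2$ and \eqref{eq:heavy} holds because $r\ge2$. Otherwise let $q=\sigma/a(1)\le1$. Then $x_1(1)=qx_1(0)$, so $c_1\ge q/(1+q)\ge q/2$. Since $a$ is non-decreasing, $(s+1)x_2(s+1)\le rq\,x_2(s)$ for all $s\ge0$. Hence $\E_{x_2}S\le rq$, and \eqref{eq:heavy} follows from $S/(S+1)\le S/2$.

By \eqref{eq:heavy} and $1-f\ge3/4$, the left side of \eqref{eq:eff} is at most
\[
(1-f)\sigma c_1/2+fr^2\sigma c_1\le2\sigma(1-f)c_1 .
\]
This proves the claim.

Proposition~\ref{prop:scales} now bounds the cost from below by $1/(4r)-\epsilon$, in both of its settings. Lemma~\ref{lem:bench} gives $\limsup_nC_n^*\le\frac54\beta+f\le9/(4r^2)$. Letting $\epsilon\to0$, the ratio is at least $r/9\ge1/(18\sqrt\beta)$.
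\end{proof}

\subsection{Proof of Theorem~\ref{thm:bit}}
\begin{proof}
For $W\ge0$, flag the contents with $u=W\rho>4$, together with a fraction $\varphi$ of each type with $u=4$. Flagged contents use $b_W$, and the others use $\one_{\{s\ge1\}}$. Let $W$ increase from $0$ to $\infty$, pausing at each of the finitely many values $4/\rho_m$ while $\varphi$ runs from $0$ to $1$. By Lemma~\ref{lem:prop}, this path has the properties required in Lemma~\ref{lem:tune}. So we may assume $\av p=\beta$.

By \eqref{eq:dual} with multiplier $W/2$,
\[
C_n^*\ge\av{\ell(u/2)-Wp/2}.
\]
An unflagged content has $\ell(u/2)=u/2\ge Wp/2$ and $c=\rho$. A flagged content has $\ell(u/2)=\sqrt u\ge Wp$ and $c=\rho+Wp$. In both cases, $\ell(u/2)-Wp/2\ge(c-\rho)/2$. Hence $\av c\le\av\rho+2C_n^*\le3C_n^*$.
\end{proof}

\end{document}
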